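# Knockoff screening: FDR control from a one-flip identity

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the main theorem of Poignard et al. (2022), which states that feature screening followed by knockoff+ filtering controls the false discovery rate (FDR) conditionally on sure screening. Reversing the sign of one selected statistic moves the "+1" of the knockoff+ ratio from the numerator to the denominator. It follows that the FDR *equals* the expectation of a ratio that is at most $\alpha$ by definition. The proof needs no martingale, no binomial calculation and no comparison of leave-one-out thresholds, and it allows ties and zeros. We also recover the three sure independence screening (SIS) theorems of the same paper from one bounded differences argument.

## 1 INTRODUCTION

When features outnumber observations, variable selection is often carried out in two stages. Marginal screening, introduced by Fan and Lv (2008), first reduces the dimension. The knockoff filter of Barber and Candès (2015) and Candès et al. (2018) then selects among the remaining features: see Barber and Candès (2019) and Liu et al. (2020). Poignard et al. (2022) developed this approach for one rank-based and two kernel-based association measures. Their Theorem 4.2, the guarantee for the complete procedure, bounds the FDR given that screening retained every active feature.

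The difficulty in that theorem is that the knockoff+ threshold depends on the data. Deng and Fu (2026) review three ways of handling it. The original proof of Barber and Candès (2015), which Poignard et al. (2022) follow, constructs a reverse supermartingale, applies optional stopping and evaluates a binomial sum. A combinatorial proof compares the stopped ratio with a truncated geometric variable. The third approach, the simplest we know of and the closest to ours, is the leave-one-out argument of Barber et al. (2020). It assigns a modified threshold to each feature, reverses one null sign at a time, and recombines the terms through a lemma comparing the modified thresholds in pairs. Zhang (2026) applies it to dependent scores. Single sign reversals are also used by Soloff (2026) and Xiang and Weinstein (2026) to control the boundary FDR of other selection rules.

We borrow the idea of reversing one null sign at a time from Barber et al. (2020). Our contribution is a single explicit threshold, the same for all features, that describes the result of this reversal exactly. The reversed terms then have a common denominator and can be added at once. The proofs above first bound the false discovery proportion by $\alpha$ times an auxiliary ratio, and then work to show that this ratio has mean at most one. Both steps disappear here, and we obtain an exact formula for the FDR, which we have not found in earlier work.

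Section 2 fixes the setting. Section 3 covers the screening bounds, for which we claim no new technique. Section 4 states the main result and does not depend on Section 3. All proofs are in the Supplementary Material, and none uses a result of Poignard et al. (2022).

## 2 FRAMEWORK

We observe $n$ independent copies $(Y_i,X_{i1},\dots,X_{ip})$ of a response $Y$ and features $X=(X_1,\dots,X_p)$. The active set $\mathcal S$ indexes the features on which the conditional distribution of $Y$ depends, so that
$$
\mathrm F(\cdot\mid X)=\mathrm F(\cdot\mid X_{\mathcal S}). \tag{1}
$$
We write $\mathcal I=\{1,\dots,p\}\setminus\mathcal S$ and $k_0=\operatorname{card}(\mathcal S)$. Screening uses a measure $\omega_k$ of association between $Y$ and $X_k$, together with an estimator $\widehat\omega_k$. At threshold $\lambda_n$ it retains $\widehat{\mathcal S}^{\lambda_n}=\{k:\widehat\omega_k\ge\lambda_n\}$. Throughout, $0<\alpha<1$ and $\min\emptyset=+\infty$.

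## 3 SCREENING PROCEDURES

This section alone uses the minimum signal condition of Poignard et al. (2022).

**Assumption 1.** *For some $L_1>0$ and $0\le\kappa<1/2$, every $k\in\mathcal S$ satisfies $\omega_k\ge 2L_1n^{-\kappa}$.*

We recall their three measures and attach a constant $B$ to each.

(i) **TR.** Let $\widehat\tau$ be the average of $\operatorname{sgn}((X_{ik}-X_{jk})(Y_i-Y_j))$ over distinct $i,j$. Let $\widehat\rho$ be the average of $12\cdot\mathbf 1\{X_{ik}>X_{jk},Y_i>Y_l\}-3$ over distinct $i,j,l$. Then $\widehat\omega_k=|3\widehat\tau-2\widehat\rho|$ and $\omega_k=|\mathbb E[3\widehat\tau-2\widehat\rho]|$. Set $B=84$.

(ii) **cMMD.** Let $Y$ have $L$ levels, and let $\varphi$ be a symmetric kernel bounded in absolute value by $c>0$. Put $C_l=\{i:Y_i=l\}$ and $Q(C)=\operatorname{card}(C)^{-1}\sum_{i,j\in C}\varphi(X_{ik},X_{jk})$, with $Q(\emptyset)=0$. Then
$$
\widehat\omega_k=\frac1n\Big(\sum_{l=1}^LQ(C_l)-Q(\{1,\dots,n\})\Big),\qquad \omega_k=\sum_{l=1}^L\mathbb P(Y=l)\,a_l-a,
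$$
where $a=\mathbb E[\varphi(X_{1k},X_{2k})]$ and $a_l$ is the same expectation given $Y_1=Y_2=l$. Set $B=(2L+10)c$.

(iii) **HSIC.** Let $\phi,\psi$ be symmetric kernels with $\|\phi\|_\infty\|\psi\|_\infty\le\eta$, where $\eta>0$, and let
$$
h_{ijlm}=\phi(Y_i,Y_j)\big(\psi(X_{ik},X_{jk})+\psi(X_{lk},X_{mk})-2\psi(X_{ik},X_{lk})\big).
$$
Then $\widehat\omega_k=n^{-4}\sum_{i,j,l,m}h_{ijlm}$, and $\omega_k$ is the mean of $h$ at four independent observations. Set $B=48\eta$.

**Theorem 3.1.** *For each of the three measures, every $n\ge3$ and every $\epsilon>0$,*
$$
\mathbb P\Big(\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge\epsilon\Big)\le2p\exp\Big(-\frac{n\epsilon^2}{2B^2}\Big).
$$
*Under Assumption 1, if $\lambda_n\le\frac12\min_{k\in\mathcal S}\omega_k$, then*
$$
\mathbb P\big(\mathcal S\subseteq\widehat{\mathcal S}^{\lambda_n}\big)\ge1-2k_0\exp\Big(-\frac{L_1^2n^{1-2\kappa}}{2B^2}\Big).
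$$

This implies Theorems 3.1–3.3 of Poignard et al. (2022), where $L$ is fixed. The proof rests on McDiarmid's inequality, which Balasubramanian et al. (2013) already used for screening with sup-HSIC.

## 4 KNOCKOFF FILTERING AND FDR

The procedure of Poignard et al. (2022) has three steps.

(i) Split the observations into subsamples of sizes $n_0$ and $n_1$. Use the first to choose a set of features $\widehat{\mathcal S}_0$, for instance those with the largest $\widehat\omega_k$. The sure screening event, assumed to have positive probability, is
$$
\mathcal E=\big\{\mathcal S\subseteq\widehat{\mathcal S}_0,\ 2\operatorname{card}(\widehat{\mathcal S}_0)<n_1\big\}.
$$

(ii) Let $\mathbf Y$ and $\mathbf X$ be the responses and the retained columns in the second subsample. Construct model-X knockoffs $\widetilde{\mathbf X}$. This means that, given the first subsample:

- **(K1)** swapping a column $\mathbf X_j$ with $\widetilde{\mathbf X}_j$ preserves the law of $(\mathbf X,\widetilde{\mathbf X})$;
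- **(K2)** $\widetilde{\mathbf X}$ and $\mathbf Y$ are independent given $\mathbf X$.

From $(\mathbf X,\widetilde{\mathbf X},\mathbf Y)$ compute statistics $\widehat W_j$, $j\in\widehat{\mathcal S}_0$, that are *anti-symmetric*: swapping $\mathbf X_j$ with $\widetilde{\mathbf X}_j$ negates $\widehat W_j$ and leaves the other statistics unchanged. An example is the estimated association of $\mathbf Y$ with $\mathbf X_j$ minus that with $\widetilde{\mathbf X}_j$, for any association measure. Set $\widehat W_j=0$ for $j\notin\widehat{\mathcal S}_0$.

(iii) For $w\in\mathbb R^p$ and $0<t\le\infty$, write
$$
R_w(t)=\operatorname{card}\{j:w_j\ge t\},\qquad N_w(t)=\operatorname{card}\{j:w_j\le-t\},
$$
and let $\mathcal W(w)=\{|w_1|,\dots,|w_p|\}\setminus\{0\}$. The knockoff+ threshold is
$$
T(w)=\min\Big\{t\in\mathcal W(w):\ \frac{1+N_w(t)}{R_w(t)\vee1}\le\alpha\Big\}. \tag{2}
$$
Select $\widehat{\mathcal S}(\alpha)=\{j:\widehat W_j\ge T(\widehat W)\}$.

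For the analysis only, we introduce the threshold with the "+1" in the denominator:
$$
U(w)=\min\Big\{t\in\mathcal W(w):\ \frac{N_w(t)}{1+R_w(t)}\le\alpha\Big\}. \tag{3}
$$
The two thresholds are linked by a deterministic identity.

**Lemma 4.1.** *Let $w\in\mathbb R^p$, and let $v$ be $w$ with its $j$-th coordinate negated. Then*
$$
\frac{\mathbf 1\{w_j\ge T(w)\}}{R_w(T(w))\vee1}=\frac{\mathbf 1\{v_j\le-U(v)\}}{1+R_v(U(v))}. \tag{4}
$$

From now on, $T,U,R,N$ without a vector argument refer to $\widehat W$. Averaging (4) and summing over the inactive features gives the main result.

**Theorem 4.2.** *For any screening rule, any anti-symmetric statistics and any $0<\alpha<1$,*
$$
\mathbb E\Big[\frac{\operatorname{card}(\mathcal I\cap\widehat{\mathcal S}(\alpha))}{\operatorname{card}(\widehat{\mathcal S}(\alpha))\vee1}\,\Big|\,\mathcal E\Big]
=\mathbb E\Big[\frac{\operatorname{card}\{j\in\mathcal I:\widehat W_j\le-U\}}{1+R(U)}\,\Big|\,\mathcal E\Big]\le\alpha. \tag{5}
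$$

We add three comments.

(i) The bound in (5) is Theorem 4.2 of Poignard et al. (2022). Their statement also assumes the sufficiency property, which is not needed for model-X knockoffs. Section A shows that our proof covers the fixed-design setting, where sufficiency does matter.

(ii) The relation to Barber et al. (2020) is as follows. Let $T_j$ be the threshold (2) computed with $\widehat W_j$ replaced by $|\widehat W_j|$. For exact knockoffs, their argument bounds the FDR by
$$
\alpha\sum_{j\in\mathcal I}\mathbb E\Big[\frac{\mathbf 1\{\widehat W_j\le-T_j\}}{1+\sum_{k\in\mathcal I\setminus\{j\}}\mathbf 1\{\widehat W_k\le-T_j\}}\Big].
$$
Each term has its own threshold and denominator. They therefore prove a further result (Lemma 6 in the arXiv version): $T_j=T_k$ whenever $\widehat W_j,\widehat W_k\le-\min(T_j,T_k)$. They then use it to rewrite the denominators. The threshold $U$ is an explicit formula for the common value of $T_j$ in the nonzero terms. Starting from $U$ makes the preliminary bound, the family $(T_j)$, the pairwise comparison and the rewriting unnecessary.

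(iii) The equality in (5) locates all the conservativeness of the procedure. Active features with $\widehat W_j\le-U$ are missing from the numerator, and the ratio in (3) may fall short of $\alpha$ at $U$. If the nonzero magnitudes are distinct and $\min\mathcal W(\widehat W)<U<\infty$, this shortfall is less than $1/(1+R(U))$. Indeed, the next smaller magnitude $t$ is not admissible in (3), so
$$
\alpha<\frac{N(t)}{1+R(t)}\le\frac{N(U)+1}{1+R(U)}.
$$

# Supplementary Material

Section A discusses the knockoff hypotheses, and Section B gives the proofs.

## A KNOCKOFF TOOLKIT

Conditions (K1) and (K2) are the definition of Candès et al. (2018), adopted in Section A of the supplement of Poignard et al. (2022). Their proof, like ours, uses exact invariance under swaps. Knockoffs that only match two moments need not satisfy (K1) for non-Gaussian features, and we make no claim about such approximations.

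Our proof uses these conditions only to show that negating one inactive statistic preserves the law of $\widehat W$. The same holds in the fixed-design model of Barber and Candès (2015), by their argument, which we recall. There $\mathbf Y\sim\mathcal N(\mathbf X\beta,\sigma^2I)$, and the Gram matrix $G$ of the fixed matrix $[\mathbf X,\widetilde{\mathbf X}]$ is invariant under swaps. Sufficiency means that $\widehat W$ is a function of $G$ and of
$$
[\mathbf X,\widetilde{\mathbf X}]^\top\mathbf Y\sim\mathcal N\big(Gb,\sigma^2G\big),\qquad b=(\beta^\top,0^\top)^\top.
$$
If $\beta_j=0$, the $j$-th swap fixes both $G$ and $b$, and hence this Gaussian law. Anti-symmetry then gives the required invariance. The identity and the bound in (5) therefore hold in that model as well.

## B PROOFS

### Proof of Theorem 3.1

We use the inequality of McDiarmid (1989): if $H$ is a function of $n$ independent variables, and changing any one of them changes $H$ by at most $B/n$, then $\mathbb P(|H-\mathbb EH|\ge t)\le2\exp(-2nt^2/B^2)$ for all $t>0$.

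Fix $k$. For TR, let $H=3\widehat\tau-2\widehat\rho$ and $\theta=\mathbb EH$. For the other measures, let $H=\widehat\omega_k$ and $\theta=\omega_k$. In every case $|\widehat\omega_k-\omega_k|\le|H-\theta|$. We check that one observation changes $H$ by at most $B/n$, and that the bias $|\mathbb EH-\theta|$ is at most $B/n$.

*TR.* One observation occurs in a fraction $2/n$ of the pairs and $3/n$ of the triples. It changes $H$ by at most $3\cdot2\cdot2/n+2\cdot12\cdot3/n=84/n$. There is no bias.

*cMMD.* Adding a point to a set of size $m\ge1$ changes $Q$ by at most
$$
\frac{(2m+1)c}{m+1}+\frac{m^2c}{m(m+1)}\le3c,
$$
and by at most $c$ when $m=0$. Replacing an observation amounts to one deletion and one addition, each affecting two $Q$ terms. So $H$ changes by at most $12c/n$. Given the labels, separating the diagonal terms shows that the mean of $Q(C_l)$ is within $2c$ of $\operatorname{card}(C_l)a_l$. Likewise, the unconditional mean of $Q(\{1,\dots,n\})$ is within $2c$ of $na$. The bias is thus at most $2(L+1)c/n$.

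*HSIC.* We have $|h|\le4\eta$. One observation occurs in a fraction at most $4/n$ of the quadruples, so it changes $H$ by at most $32\eta/n$. A fraction at most $6/n$ of the quadruples have a repeated index, so the bias is at most $48\eta/n$.

For $\epsilon\ge2B/n$, McDiarmid's inequality with $t=\epsilon/2$ now gives
$$
\mathbb P(|\widehat\omega_k-\omega_k|\ge\epsilon)\le2\exp\big(-n\epsilon^2/(2B^2)\big).
$$
For $\epsilon<2B/n$, the right side exceeds $2e^{-2/3}>1$, so the bound still holds. A union bound over $k$ proves the first claim. If an active $k$ is discarded, then $\widehat\omega_k<\lambda_n\le\omega_k/2$, and hence $|\widehat\omega_k-\omega_k|>L_1n^{-\kappa}$. A union bound over $\mathcal S$ proves the second claim. $\square$

### Proof of Lemma 4.1

We have $\mathcal W(w)=\mathcal W(v)$. For $0<t\le w_j$, the flip moves $j$ from the positive count to the negative count:
$$
1+N_w(t)=N_v(t),\qquad R_w(t)=1+R_v(t).
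$$
Hence (2) for $w$ and (3) for $v$ admit the same values $t\le w_j$. If there is no such value, both sides of (4) vanish. Otherwise $T(w)=U(v)\le w_j=-v_j$, so both numerators equal one and the denominators agree. $\square$

### Proof of Theorem 4.2

Condition on the first subsample, which determines $\mathcal E$ and is independent of the second, and suppose that $\mathcal E$ holds. Write $\mathbb E_0$ for the conditional expectation.

Since $\mathcal S\subseteq\widehat{\mathcal S}_0$, (1) and (K2) show that the law of $\mathbf Y$ given $(\mathbf X,\widetilde{\mathbf X})$ depends only on $\mathbf X_{\mathcal S}$. Swapping an inactive column with its knockoff fixes $\mathbf X_{\mathcal S}$, so by (K1) it preserves the law of $(\mathbf X,\widetilde{\mathbf X},\mathbf Y)$. By anti-symmetry, negating $\widehat W_j$ preserves the law of $\widehat W$ for every $j\in\mathcal I$. For $j\notin\widehat{\mathcal S}_0$ this is trivial, as $\widehat W_j=0$.

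Take $w=\widehat W$ and $j\in\mathcal I$ in (4), so that $v$ has the same law as $\widehat W$. Taking expectations and summing over $j\in\mathcal I$ gives
$$
\mathbb E_0\Big[\frac{\operatorname{card}\{j\in\mathcal I:\widehat W_j\ge T\}}{R(T)\vee1}\Big]
=\mathbb E_0\Big[\frac{\operatorname{card}\{j\in\mathcal I:\widehat W_j\le-U\}}{1+R(U)}\Big].
$$
The ratio on the left is the false discovery proportion. The ratio on the right is at most $N(U)/(1+R(U))$, which is at most $\alpha$ by (3) if $U<\infty$ and is zero otherwise. Averaging over the first subsample given $\mathcal E$ proves (5). $\square$
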